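# Graphical Models and Point Pattern Matching under Arbitrary Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a polynomial time approximation scheme for noisy point pattern matching in any fixed dimension. The cost of a map from a template to a scene is the sum of the squared errors of all pairwise distances. Caetano, Caelli, Schuurmans, and Barone proved that a tractable graphical model minimizes this cost when its minimum is zero. We remove that hypothesis. For every $\varepsilon>0$, we construct polynomially many tree-structured models such that the best of their MAP solutions has cost at most $1+\varepsilon$ times the minimum. The algorithm is deterministic. Nothing is assumed about the noise or about the shape and spacing of the patterns. Since the error is relative, the solution is exact in the noiseless case.

**Index Terms**—Point pattern matching, graphical models, rigidity, approximation schemes, junction tree algorithm.

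## 1 Introduction

Point pattern matching asks for a copy of one point set inside another. When the copy is exact, a few distances determine all the others, and the problem is tractable. Here, we show that the problem can be solved to any fixed relative accuracy however inexact the copy is.

### 1.1 Problem Description and Related Problems

We are given a template $\mathcal T=\{p_1,\dots,p_T\}$, with $T\ge2$, and a scene $\mathcal S$ of $S$ points, both in $\mathbb R^d$. Coordinates are integers of absolute value at most $2^b$, where $b\ge1$. We seek a map $f:\mathcal T\to\mathcal S$ minimizing

$$U(f)=\sum_{i,j}\big(|f(p_i)-f(p_j)|-|p_i-p_j|\big)^2. \tag{1}$$

The minimum is denoted by $U^*$. Up to a constant factor, (1) is the total cost $U_T$ of the fully connected model of Caetano et al. [1] with Gaussian potentials. As in [1], the map may be many-to-one. Requiring a bijection gives a quadratic assignment problem, which we do not address.

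### 1.2 Potential Applications

The applications listed in [1] include stereo correspondence, star identification, and molecular matching. All involve measured positions, so $U^*$ is positive but small compared with the extent of the patterns. An additive error proportional to the squared diameter says little in this regime, which is why we ask for relative error.

### 1.3 Related Literature

Theorem 1 of [1] states that, if $U^*=0$, a minimizer of the cost over a $(d+1)$-tree with base cliques in general position also minimizes the total cost. Guarantees for noisy data are left there as an open problem. Later models are faster [2], [3] or allow occlusions [4], but their optimality results also concern noiseless copies.

For noisy data, one can approximately minimize the displacement from a single rigid motion [5]. That objective differs from (1), since a thin pattern can nearly preserve its distances while being much farther from every isometric copy [6]. Perturbation bounds for lateration [7] concern small noise and known correspondences. For the largest distance error, a 2-approximation for bijections on the line is due to Hall and Papadimitriou [8]. Majhi [9] recently obtained a constant-factor approximation for the Gromov–Hausdorff distance in the plane, using orientations that vary locally.

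For sums of errors, additive approximation schemes are known for quadratic assignment [10], [11] and for Euclidean embedding [12]. Ryner et al. [13] use low rank to optimize the variant with squared distances globally. Kurlin et al. [14] give a relative scheme for a geometric graph distance, under a bound on the ratio of edge length to point separation. We know of no published polynomial time algorithm that approximates (1) within any constant factor for arbitrary patterns, even in the plane.

### 1.4 The Proposed Technique

We keep the strategy of [1], exact inference in a tractable substitute for the full model, but we allow hidden variables. The template is cut recursively into boxes. Most pairs are evaluated almost exactly from a few moments of a box. Short pairs near a cut are charged through local isometries, on which the two sides of the cut must agree.

Two obstacles stand in the way of polynomial time. First, a cut may meet many parts of the template that move independently. We show that $O(\varepsilon^{-1}\log T)$ bits describe their motions well enough, given the motion of the box. Second, points may be displaced at many scales, and we cannot afford moments for each scale. We show that the interactions among such points can be left out.

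Several tools are borrowed:

- Random dissections and portals are due to Arora [15]. Encoding neighboring values by their differences appears in [16].
- Well-separated pairs come from [17], and the passing of moments up a tree from [18].
- Compression of moments by Carathéodory's theorem is used in [19].
- The matrix estimate in Lemma 1(b) is a variant of one from low-rank recovery [20].
- Grids shifted by one third and stopping-time decompositions are standard in harmonic analysis; see [21] for the latter.

## 2 Point Matching as a Sum of Low-Rank Interactions

The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $d$. We take $\varepsilon$ to be a power of two, sufficiently small in terms of $d$.

An *assignment* is a point $z=(p,q)\in\mathbb R^{2d}$, with norm $\|z\|=|p|+|q|$. For any map $f$ into $\mathbb R^d$, including an isometry, write $f_i=(p_i,f(p_i))$. Define

$$e(z,z')=|q-q'|-|p-p'|,\qquad E(z,z')=|q-q'|^2-|p-p'|^2=e(z,z')\,\|z-z'\|.$$

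Then $U(f)=\sum_{i,j}e(f_i,f_j)^2$. The function $e$ is 1-Lipschitz in each argument, and $|e(z,z')|\le\|z-z'\|$. With $[z,z']=\langle q,q'\rangle-\langle p,p'\rangle$, we have

$$E(z,w)-E(z,w')-E(z',w)+E(z',w')=-2[z-z',w-w']. \tag{2}$$

### 2.1 Moments

Let $\phi(z)=(1,p,q,|q|^2-|p|^2)$. Then $E(z,z')=\phi(z)^\top J\phi(z')$ for a fixed symmetric matrix $J$. Every matrix $(E(z_i,z'_j))$ therefore has rank at most $2d+2$, which gives

$$\Big(\sum_iE(z_i,z_i')\Big)^2\le(2d+2)\sum_{i,j}E(z_i,z_j')^2. \tag{3}$$

The *moment matrix* of a set $Z$ of assignments is $M(Z)=\sum_{z\in Z}\phi(z)\phi(z)^\top$. The sum of $E^2$ over $Z\times Z'$ equals $\operatorname{tr}(M(Z)JM(Z')J)$. This expression is monotone in both matrices for the semidefinite order $\preceq$.

Let $1/\xi$ be a positive integer, fixed in Section 4.1, and let $k_0=(2d+2)^2$. Consider all weighted sets of at most $k_0$ elements of $\mathcal T\times\mathcal S$ whose weights are multiples of $\xi/k_0$ in $[0,3T]$. Let $\mathcal M$ be the set of their weighted moment matrices. Let $\mathcal G$ contain, for each weighted set, one isometry minimizing $\sum_aw_a|q_a-g(p_a)|^2$. Both families have size $(TS/\xi)^{O(1)}$.

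For $Z\subseteq\mathcal T\times\mathcal S$ with $|Z|\le T$, and for $t\in[1,2]$, some $M\in\mathcal M$ satisfies

$$tM(Z)\preceq M\preceq(t+\xi)M(Z). \tag{4}$$

Indeed, Carathéodory's theorem writes $tM(Z)$ as a nonnegative combination of at most $k_0$ matrices $\phi(z)\phi(z)^\top$ with $z\in Z$. The weights sum to $t|Z|$. Each of these matrices is $\preceq M(Z)$, so it suffices to round the weights up.

### 2.2 Blocks and Cells

A *cube* is a half-open dyadic cube of $\mathbb R^{2d}$. For $z\ne z'$, let $s$ be the largest power of two for which the cubes $A\ni z$ and $B\ni z'$ of side $s$ satisfy $\operatorname{dist}(A,B)\ge s/\varepsilon$. We call $A\times B$ a *block*. The blocks partition the pairs of distinct assignments. On a block, $\|z-z'\|\le3s/\varepsilon$ by maximality of $s$, and

$$e^2\le E^2/\operatorname{dist}(A,B)^2\le(1+O(\varepsilon))e^2. \tag{5}$$

A *cell* is a set $2^n([0,1)^d+a+(-1)^nv)\subset\mathbb R^d$, where $n\in\mathbb Z$, $a\in\mathbb Z^d$, and $v\in\{0,1/3\}^d$. Each $v$ gives a nested grid. For every power of two $r$, a set of diameter less than $r/3$ lies in a cell of side $r$, because in each coordinate the two families of endpoints are $r/3$ apart.

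To each block we assign, symmetrically in $A$ and $B$, a cell of side $r=16s/\varepsilon$ containing the template coordinates of $A\cup B$. The pairs of the block *belong* to this cell. They satisfy

$$r/16\le\|z-z'\|\le r/4. \tag{6}$$

## 3 Rigidity in the Presence of Jitter

A *patch* is a nonempty set $X$ of template points, together with a scale $r_X$ such that $\operatorname{diam}X\le9\sqrt d\,r_X$. We identify points with their indices. A cell is regarded as the patch of its template points, with its side as scale. Define

$$\kappa_r(x)=\min\{x^2/r^2,\ r|x|^{1/2}\},\qquad h_X(i;f,f')=\sum_{j\in X}\kappa_{r_X}(E(f_i,f'_j)),$$

$$H_X(f,f')=\sum_{i\in X}h_X(i;f,f'),\qquad H_X(f)=H_X(f,f).$$

For $g\in\mathcal G$ and $\gamma\ge\lambda>0$, let $\operatorname{Net}_X(g,\gamma,\lambda)$ be a maximal subset of $\{g'\in\mathcal G:H_X(g,g')\le\gamma\}$ in which any two distinct elements have $H_X>\lambda$. It is computed greedily.

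**Lemma 1.** *Let $X$ be a patch.*

*(a) Any three maps satisfy $H_X(f^1,f^3)\lesssim H_X(f^1,f^2)+H_X(f^2,f^3)+H_X(f^2)$.*

*(b) For every $f:\mathcal T\to\mathcal S$, some $g\in\mathcal G$ satisfies $\sum_{i,j\in X}E(f_i,g_j)^2\lesssim\sum_{i,j\in X}E(f_i,f_j)^2$, and some $g\in\mathcal G$ satisfies $H_X(f,g)\lesssim H_X(f)$.*

*(c) $|\operatorname{Net}_X(g,\gamma,\lambda)|\lesssim(\gamma/\lambda)^{O(1)}$.*

*(d) Suppose that, for every $r$, each point lies in $O(1)$ patches of a given family with scale in $[r,2r]$. Then the sum of $H_X(f)$ over the family is $O(U(f))$.*

All proofs are in Appendix A. Since $H_X(g)=0$ for an isometry, part (a) gives, for isometries $g,g'$,

$$\begin{gathered}H_X(f)\lesssim H_X(f,g),\qquad H_X(f,g')\lesssim H_X(f,g)+H_X(g,g'),\\ H_X(g,g')\lesssim H_X(f,g)+H_X(f,g').\end{gathered} \tag{7}$$

Thus, up to a constant, the pairwise errors of a patch can be measured against one isometry. No general position is required.

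We also need to know how well an isometry fitted to a patch $Y$ serves a smaller patch. The *leverage* $\ell_Y(j)$ is the maximum of $a(p_j)^2/\sum_{i\in Y}a(p_i)^2$ over affine functions $a$ that do not vanish identically on $Y$. Leverages are the diagonal entries of the orthogonal projection onto these functions. Hence $\ell_Y(j)\ge1/|Y|$ and $\sum_{j\in Y}\ell_Y(j)\le d+1$. For $X\subseteq Y$ with $r_X\le r_Y$, put

$$\theta(X|Y)=\frac{r_Y}{r_X}\sum_{j\in X}\ell_Y(j).$$

**Lemma 2.** *For such patches, any map $f$, and any isometries $g,g'$,*

$$r_XH_X(f,g)\lesssim\theta(X|Y)\,r_Y\sum_{i\in X}h_Y(i;f,g),\qquad H_X(g,g')\lesssim\theta(X|Y)^2H_Y(g,g').$$

## 4 The Model

Let $D_0$ be the least power of two that is at least $2^{b+2}\sqrt d$. It bounds all distances in $\mathcal T\times\mathcal S$. Since $E$ is integral there, every positive value of $U$ is at least $D_0^{-2}$. The model depends on a guess $\delta$ for $\sqrt{U^*}$, which is a power of two in $[1/D_0,2TD_0]$. Put $r_0=\varepsilon\delta/T$.

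### 4.1 The Tree

Boxes are half-open and axis-parallel. A box $C$ has *size* $R_C$, its longest side, and contains $m_C$ template points. The root is centered at the origin, and all its sides equal the least power of two above $32TD_0/\varepsilon$.

A box with $R_C>r_0$ is cut across its first longest side. The possible *positions* of the cut are the multiples of $u_C$ in the middle third of that side, where $u_C$ is the largest power of two not exceeding $R_C/(100T)$. We use only the *good* positions supplied by Lemma 4 below. Empty boxes are discarded.

Below each uncut box we hang a balanced binary tree whose leaves are its template points. The total height is at most an integer $h_0=O(b+\log(T/\varepsilon))$. Set $\xi=\varepsilon/(h_0+1)$.

All sides of $C$ are at least $R_C/3$, and its children have size at least $R_C/3$. Within $d$ steps, the size falls to at most $2R_C/3$. Sums of positive or negative powers of $R_C$ along a path are therefore geometric.

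We regard $C$ as a patch of scale $R_C$. Let $C^+$ be the patch of the same scale consisting of the template points within $3\sqrt d\,R_C$ of $C$. By volume comparison, Lemma 1(d) applies to both families.

From now on, cells are nonempty and have side between $r_0$ and $\varepsilon R_{\rm root}$. There are two kinds.

- A cell $X$ is *torn at* $C$ if its points lie in $C$, the cut of $C$ separates them, and $r_X<\varepsilon R_C$. Its *owners* are the maximal boxes of size at most $r_X$ that contain a point of $X$. An owner $C'$ has $R_{C'}>r_X/3$, so $X\subseteq C'^+$. A cell has $O(1)$ owners, and a box owns $O(1)$ cells.
- A cell that is not torn has a *home*: the highest box $C$ that contains its points and has $\varepsilon R_C\le r_X$. Then $r_X<3\varepsilon R_C$.

Let $s_C$ be the largest power of two not exceeding $\varepsilon^2R_C/16$. A block whose cell has home $C$ is a union of products $A\times B$ of cubes of side $s_C$. For these products, let $\omega_C(A,B)$ be the weight $\operatorname{dist}^{-2}$ of the block. For all others, let it be zero. Note that $\omega_C\lesssim(\varepsilon R_C)^{-2}$.

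### 4.2 The Variables

A box is *high* if $R_C>\delta$ and *low* otherwise. An *entry box* is a low box with a high parent. A path contains $O(\log(T/\varepsilon))$ low boxes. Put $K=\varepsilon^{-7d}$ and $\eta=\varepsilon^7/K$. A *configuration* consists of a map $f:\mathcal T\to\mathcal S$ and the following hidden data, where $C'$ denotes the parent of $C$.

**Isometries.** Each box has an isometry $g_C\in\mathcal G$, and each low box has a power of two $\gamma_C$. At an entry box, $r_0^2\le\gamma_C\le\delta^2/\varepsilon$. At any other low box,

$$g_C\in\operatorname{Net}_{C^+}(g_{C'},\gamma_{C'}/\varepsilon,\varepsilon\gamma_{C'}),\qquad\varepsilon\gamma_{C'}\le\gamma_C\le\gamma_{C'}/\varepsilon.$$

**Codes.** Each cut has a *code*, which gives an isometry $\Pi_X\in\mathcal G$ for every cell $X$ torn there. The code is taken from the list supplied by Lemma 4.

**Active boxes.** Each low box is *active* or *inactive*, and the low ancestors of an active box are active. Put

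$$\Delta_C(p,q)=\varepsilon^2|q-g_C(p)|/R_C.$$

A point $i$ is an *outlier* if $\Delta_C(f_i)>3$ for some active $C\ni i$, and an *inlier* otherwise. A cube of side $s_C$ is a *window cube* of $C$ if it contains some $(p,q)\in(\mathcal T\cap C)\times\mathcal S$ with $\Delta_C\le3$. It is an *inner cube* if it contains one with $\Delta_C\le1$. There are $O(\varepsilon^{-6d})\le K$ window cubes.

**Summaries.** A *summary* lists at most $K$ cubes of a common side, each meeting $\mathcal T\times\mathcal S$. Each listed cube has a count in $\{1,\dots,T\}$ and a matrix in $\mathcal M$. Unlisted cubes have count and matrix zero.

Every node $v$ has a summary $\mu_v$ of side $s_C$, where $C$ is the lowest high box at or above $v$. If there is an active box at or above $v$, the node also has a summary $\nu_v$, whose side is given in the same way by the lowest such box.

At leaf $i$, the summary $\mu$ lists the cube of $f_i$ with count 1 and matrix $\phi(f_i)\phi(f_i)^\top$. The summary $\nu$ does the same for an inlier and is empty for an outlier. At any other node, the count of each cube must equal the sum of the children's counts for its subcubes, and its matrix must dominate the corresponding sum of matrices. We write $\mu_v(A)$ and $\nu_v(A)$ for the matrices. At every active box we require that

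$$\text{the counts of the inner cubes in }\nu_C\text{ sum to at least }(1-2\varepsilon)m_C. \tag{8}$$

**Coarse moments.** Each active box has a matrix $W_{C,B}\succeq\nu_C(B)$ for every window cube $B$. Put $W_C=\sum_BW_{C,B}$. At an entry box, $W_{C,B}\in\mathcal M$. Elsewhere, $W_{C,B}=M+\eta W_{C'}$. Here $M$ comes from a fixed maximal subset of $\{M\in\mathcal M:M\preceq W_{C'}\}$ in which no two distinct elements satisfy $-\eta W_{C'}\preceq M-M'\preceq\eta W_{C'}$. Normalizing $W_{C'}$ to the identity on its range shows that this subset has $\eta^{-O(1)}$ elements.

### 4.3 The Potentials

For a summary $\mu$ of side $s_C$, and an assignment $z$ in the cube $A$ of that side, define

$$F_C(\mu)=\sum_{A',B}\omega_C(A',B)\operatorname{tr}(\mu(A')J\mu(B)J),\qquad G_C(z)=\sum_B\omega_C(A,B)\,\phi(z)^\top JW_{C,B}J\phi(z).$$

For a low box, put $\psi_C=\sum_{i\in C}h_{C^+}(i;f,g_C)$. For a high box, use the following upper bound on that sum:

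$$\psi_C=R_C^{-2}\sum_{j\in C^+}\sum_A\phi((g_C)_j)^\top J\mu_C(A)J\phi((g_C)_j).$$

A configuration has probability proportional to $\exp(-\Phi)$, where

$$\begin{aligned}\Phi={}&\sum_{C\text{ high}}F_C(\mu_C)+\sum_{C\text{ active}}\Big(F_C(\nu_C)+2\sum_{\text{outliers }i\in C}G_C(f_i)\Big)\\&+\sum_{C\text{ inactive}}m_C^2R_C^2+c_1\sum_{X\text{ torn}}\ \sum_{C\text{ owns }X}\big(\psi_C+H_X(g_C,\Pi_X)\big).\end{aligned} \tag{9}$$

The constant $c_1$ is sufficiently large in terms of $d$.

## 5 Near-Optimality of the Model

### 5.1 A Lemma on Outliers

At an active box, (9) ignores pairs of outliers. This is justified because their errors are controlled by the errors that they make against other points.

**Lemma 3.** *Let $z_i=(p_i,q_i)$ and $z_i'=(p_i',q_i')$ be finitely many assignments with $|q_i-q_i'|\ge2|p_i-p_i'|$ for every $i$. Then*

$$\sum_{i,j}e(z_i,z_j)^2\lesssim\sum_{i,j}e(z_i,z_j')^2+\sum_{i,j}e(z_i',z_j')^2.$$

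### 5.2 Short Codes for a Cut

The next result keeps the state spaces polynomial.

**Lemma 4.** *For each box $C$ that is to be cut, one can compute a set of good positions, containing at least half of all positions, and a list of at most $|\mathcal G|T^{O(1/\varepsilon)}/\xi$ codes for each of them. For a uniformly random good position, the following hold.*

*(a) Each cell $X$ is torn at $C$ with probability at most $16r_X/R_C$.*

*(b) For every $f:\mathcal T\to\mathcal S$ with $U(f)\le\delta^2$,*

$$\mathbb E\min_{\rm codes}\sum_{X\text{ torn at }C}H_X(f,\Pi_X)\lesssim\varepsilon H_C(f)+\sum_{X\subseteq C,\ r_X<\varepsilon R_C}\Big(\frac{r_X}{R_C}\Big)^{1/2}H_X(f)+\frac{\xi\delta^2}T.$$

### 5.3 Tree Model versus Full Model

Call a distribution on trees *fair* if each box, conditional on occurring and being cut, is cut at a uniformly random good position.

**Theorem 1.** *(i) In every tree, every configuration satisfies*

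$$U(f)\le(1+O(\varepsilon))\Phi+O(\varepsilon\delta^2).$$

*(ii) If $U(f)\le\delta^2$ for some $f:\mathcal T\to\mathcal S$, then, under every fair distribution,*

$$\mathbb E\min\Phi\le U(f)+O(\sqrt\varepsilon\,\delta^2).$$

## 6 Inference

The data of a configuration can be grouped into one variable per node, with polynomially many states. Every constraint and every term of (9) then involves only a node and its children. The junction tree algorithm therefore minimizes $\Phi$ exactly, using cliques of at most three variables. Moreover, some fair distribution has polynomial support, so no random choices are needed.

**Algorithm 1.** Inexact matching in $\mathbb R^d$

1. For each power of two $\delta\in[1/D_0,2TD_0]$, compute a fair distribution of polynomial support.
2. For each tree in each support, compute a configuration minimizing (9).
3. Among the resulting maps, return the one of least cost (1).

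Running this with a smaller accuracy parameter gives the main result.

**Theorem 2.** *For every dimension $d$ and every $\varepsilon\in(0,1)$, there is a deterministic algorithm that, given any template and scene in $\mathbb R^d$, returns a map $f$ with*

$$U(f)\le(1+\varepsilon)U^*$$

*in time $O((TSb)^{c})$. The exponent $c$ depends only on $d$ and $\varepsilon$, and it is polynomial in $1/\varepsilon$ for fixed $d$.*

## 7 Discussion and Future Work

The exponent in Theorem 2 is far too large for practical use, and we report no experiments. When the copy is exact, the algorithms of [1], [2], [3] are much faster. Our guarantee concerns the model of Section 4 and makes no claim about the original $k$-tree on noisy data. It would be useful to know whether the exponent can be made independent of $\varepsilon$, and what can be guaranteed without hidden variables.

## 8 Conclusion

Exact inference in a tractable model was known to solve the fully connected matching problem in the absence of jitter. We have shown that it solves this problem to any fixed relative accuracy for all inputs, in every fixed dimension.

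## Appendix A

Put $c_0=60\sqrt d$. Let $(p,q)$ and $(p',q')$ be assignments with $p,p'$ in a patch of scale $r$, and let $y=|q-q'|$. Directly from the definition,

$$\kappa_r(E)\lesssim r(r+y),\qquad\kappa_r(E)\asymp ry\ \text{ if }y\ge c_0r/2,\qquad\kappa_r(E)\asymp E^2/r^2\ \text{ if }y\lesssim r. \tag{10}$$

Norms of matrices and of arrays of vectors are Frobenius norms.

**Proof of Lemma 1.** Write $r=r_X$, $m=|X|$, and $H=H_X$.

(a) Let $V$ be the right-hand side. Put $x^\sharp=x$ if $x>c_0r$, and $x^\sharp=0$ otherwise. By (10),

$$r\sum_{a,i\in X}\sum_{t=1}^3|f^t(p_i)-f^2(p_a)|^\sharp\lesssim V.$$

Hence, for some $o=f^2(p_a)$, the numbers $y_i=\max_t|f^t(p_i)-o|$ satisfy $mr\sum_iy_i^\sharp\lesssim V$. Call $i$ *central* if $y_i^\sharp=0$. A pair with a noncentral index contributes $O(r(y_i^\sharp+y_j^\sharp))$ to $H(f^1,f^3)$, so these pairs contribute $O(V)$ in total.

On the central indices, $\kappa_r(E)\asymp E^2/r^2$. Restrict to them, and let $E^{st}=(E(f^s_i,f^t_j))$, $u=f^1-f^2$, and $v=f^3-f^2$. By (2),

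$$\|E^{13}\|\le\|E^{12}\|+\|E^{23}\|+\|E^{22}\|+2\|u\|\|v\|.$$

By (3), $\|u\|^2=\operatorname{tr}E^{12}\lesssim\|E^{12}\|$, and likewise $\|v\|^2\lesssim\|E^{23}\|$. This proves (a).

(b) We first prove the quadratic inequality for a weighted set and its least-squares isometry $g$. Normalize the weights to sum to one, and put $\sigma^2=\sum_{a,a'}w_aw_{a'}E(z_a,z_{a'})^2$. Let $\mathbf P,\mathbf Q$ have rows $\sqrt{w_a}\,p_a$ and $\sqrt{w_a}\,q_a$. After changing coordinates, $g$ is the identity, both sets are centered, and $\mathbf P^\top\mathbf Q$ is symmetric positive semidefinite.

Put $\mathbf G=\mathbf Q\mathbf Q^\top-\mathbf P\mathbf P^\top$. Double centering of $E$ gives $\|\mathbf G\|\le\sigma/2$. Let $\mathbf V=\mathbf Q-\mathbf P$, $\Lambda=\mathbf P^\top\mathbf V$, and $\Gamma=\mathbf V^\top\mathbf V$. The matrix $\Lambda$ is symmetric, and expansion gives

$$\|\mathbf G\|^2=2\operatorname{tr}(\mathbf P^\top\mathbf Q\,\Gamma)+\|\Lambda\|^2+\|\Lambda+\Gamma\|^2.$$

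All three terms are nonnegative. Therefore

$$\|\mathbf V\mathbf P^\top\|^2=\operatorname{tr}(\mathbf P^\top\mathbf Q\,\Gamma)-\operatorname{tr}(\Lambda\Gamma)\lesssim\sigma^2.$$

Let $x_a=|q_a|^2-|p_a|^2$, with weighted mean $\bar x$. The row means of $E$ are $x_a+\bar x$ and its overall mean is $2\bar x$, so $\sum w_ax_a^2\lesssim\sigma^2$. Since $E(z_a,(p_{a'},p_{a'}))=x_a-2\langle q_a-p_a,p_{a'}\rangle$, the weighted inequality follows.

Apply it to the weighted set given by (4) for $\{f_i:i\in X\}$ and $t=1$. For a fixed isometry $g$, the vector $\phi(p,g(p))$ is affine in $p$. Thus both sides of the inequality have the form $\operatorname{tr}(MJ'MJ'^\top)$, for suitable matrices $J'$, where $M$ is the moment matrix. They are monotone in $M$, so the first assertion follows with the loss of a factor of 4.

For the second assertion, use the construction in (a) with all three maps equal to $f$. Let $\tilde f$ equal $f$ at central points and $o\in\mathcal S$ elsewhere. The same count gives

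$$H(f,\tilde f)+r^{-2}\sum_{i,j\in X}E(\tilde f_i,\tilde f_j)^2\lesssim H(f).$$

Apply the first assertion to $\tilde f$, and then apply (a) to $f,\tilde f,g$.

(c) For $g'$ in the net, put $u'_i=g'(p_i)-g(p_i)$.

First consider the elements with $\max_i|u_i'|>c_0r$. Since $u'$ varies by at most $2\operatorname{diam}X$, (10) gives $\max_i|u'_i|\lesssim\gamma/(m^2r)$. If two isometries differ by at most $t$ on $X$, then $|E(g_i',g_j'')|\lesssim t(r+t)$, and so $H(g',g'')\lesssim m^2rt$. The affine maps $u'$ are therefore separated by $\Omega(\lambda/(m^2r))$ in the maximum norm on $X$. A volume bound in dimension at most $d(d+1)$ counts them.

For the remaining elements, let $a'_{ij}=E(g_i',g_j)$ and $\rho=r\sqrt\gamma$. By (10) and (3), $\|a'\|\lesssim\rho$ and $\|u'\|^2\lesssim\rho$. By (2),

$$E(g'_i,g''_j)=a''_{ji}-a'_{ji}-2\langle u'_i,u''_j-u'_j\rangle.$$

Hence the bounded vectors $(a'/\rho,u'/\sqrt\rho)$ are separated by $\Omega(\sqrt{\lambda/\gamma})$. They lie in a space of dimension $O(1)$, since $a'_{ij}$ is affine in each of $p_i$ and $p_j$. A second volume bound proves (c).

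(d) Fix $i\ne j$, and let $x=|p_i-p_j|$ and $D=\|f_i-f_j\|$. Only patches of scale $r\gtrsim x$ contain both points. If $D\le3x$, the sum of $E^2/r^2=e^2D^2/r^2$ over these patches is $O(e^2)$. Otherwise $e\ge D/3$, and the sum of $\kappa_r(E)\le\min\{D^4/r^2,rD\}$ over all scales is $O(D^2)$. □

**Proof of Lemma 2.** Write $r=r_X$ and $R=r_Y$. Fix $i\in X$, and put $t=|f(p_i)-g(p_i)|$. Suppose $t\le c_0R$. Since $E(f_i,g_j)$ is affine in $p_j$,

$$E(f_i,g_j)^2\le\ell_Y(j)\sum_{l\in Y}E(f_i,g_l)^2\lesssim\ell_Y(j)R^2h_Y(i;f,g).$$

If $t>c_0R$, then (10) gives $h_X(i;f,g)\lesssim|X|rt$ and $h_Y(i;f,g)\gtrsim|Y|Rt$. In both cases, $r\,h_X(i;f,g)\lesssim\theta(X|Y)R\,h_Y(i;f,g)$. Summing over $i$ proves the first inequality.

For the second, put $t=\max_{i\in Y}|g(p_i)-g'(p_i)|$. If $t\le c_0R$, use affinity in both arguments to obtain $E(g_i,g_j')^2\lesssim\ell_Y(i)\ell_Y(j)R^2H_Y(g,g')$, and sum over $X\times X$. Otherwise, $H_X\lesssim|X|^2rt$ and $H_Y\gtrsim|Y|^2Rt$, while $\theta(X|Y)\ge|X|/|Y|$. □

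**Proof of Lemma 3.** Let $V$ be the right-hand side and $s_i=\|z_i-z'_i\|$. The hypothesis gives $e(z_i,z'_i)\ge s_i/3$ and $E(z_i,z_i')\ge s_i^2/3$. For $D=\|z_i-z_j\|>0$, we claim that

$$|e(z_i,z_j)|\lesssim|e(z_i,z_j')|+|e(z_i',z_j)|+|e(z_i',z_j')|+\frac{\min(s_i,D)\min(s_j,D)}D. \tag{11}$$

If $s_i,s_j\le D/4$, this follows from (2) on dividing by $D$. Otherwise, say $s_i>D/4$. Then it follows from the bound $|e(z_i,z_j)|\le|e(z_i,z'_j)|+\min(s_j,D)$.

It remains to sum the square of the last term of (11). For each power of two $\rho$, take the balls of radius $2\rho$ around a maximal $\rho$-separated subset of $\mathbb R^{2d}$. They have bounded overlap, and every pair with $D\le\rho$ lies in one of them.

In a given ball, let $I$ index the points $z_i$ with $s_i\le24\rho$, and let $I'$ index the others. The pairs in this ball with $\rho/2<D\le\rho$ contribute at most a constant times

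$$\rho^{-2}\Big(\sum_{i\in I}s_i^2\Big)^2+\rho^2|I'|^2.$$

By (3), the first term is $O(\rho^{-2}\sum_{i,j\in I}E(z_i,z_j')^2)$. A pair occurs in this sum only when $\rho\ge\|z_i-z_j'\|/28$. Its total over all balls and all $\rho$ is therefore $O(e(z_i,z_j')^2)$.

For $i,j\in I'$, we have $e(z_i,z_j')\ge s_j/3-4\rho\ge4\rho$. Thus a pair contributes $\rho^2$ to the second term only when $\rho\le e(z_i,z_j')/4$. Both terms sum to $O(V)$. □

**Proof of Lemma 4.** Write $R=R_C$, $u=u_C$, and $L=\log_2(200T)$. There are at least $R/(4u)$ positions. At most $2T$ of them are at distance less than $u$ from a template point. We discard these, which are less than a quarter of the total. The others separate no cell of side less than $u$. A cell of side $r\ge u$ is separated by at most a fraction $8r/R$ of all positions. Part (a) will follow once we have discarded at most another quarter.

*Portals.* Call a cell *small* if its points lie in $C$ and $u\le r_X<\varepsilon R$. Its *band* is the power of two $k$ with $k\le\log_2(R/r_X)<2k$. We have $1\le k\le L$, and band $k$ contains at most $k$ different sides. Put $\alpha_k=\varepsilon/\sqrt{kL}$, so that

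$$\sum_kk\alpha_k\lesssim\varepsilon,\qquad\sum_k1/\alpha_k\lesssim L/\varepsilon. \tag{12}$$

For each grid and band, we build a hierarchy rooted at $C$, with threshold $\tau_C=\alpha_k$. The children of a member $Y$ are the maximal small cells $P$ of this grid and band, lying in $Y$, with $\theta(P|Y)\ge\tau_Y$. These cells are called *portals*, and their threshold is $\tau_P=2(d+1)$. Since $\theta(P|P)\le d+1$, the children of a portal are proper subcells.

Write $\pi(P)$ for the parent of $P$, and put $a_P=\theta(P|\pi(P))/\tau_{\pi(P)}\ge1$. The *server* of a small cell $X$ is the smallest portal of its grid and band containing it, or $C$ if there is none. If $Y$ is the server, then $\theta_X:=\theta(X|Y)<\tau_Y$.

The children of $Y$ are disjoint, so their values $r_Pa_P$ sum to at most $(d+1)r_Y/\tau_Y$. For a portal $Y$, this bound is $r_Y/2$. Summing over generations gives $\sum_Pr_Pa_P\lesssim R/\alpha_k$ in each hierarchy. Also, the cells served by a portal $P$ satisfy $\sum_Xr_X\theta_X^2\lesssim kr_P$.

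In sums over all hierarchies, $k$ denotes the band of the summand. By (12), the quantity

$$\sum_{P\text{ torn}}a_P+\sum_{X\text{ torn, served by a portal}}\theta_X^2/k \tag{13}$$

has mean $O(L/\varepsilon)$ over all positions. Choose $N\asymp L/\varepsilon$ so that (13) exceeds $N$ for at most a quarter of the positions, and discard those too. The remaining positions are good. They do not depend on $f$.

*The list of codes.* A code is generated by three choices.

1. Choose $\Pi_C\in\mathcal G$ and a power of two $\lambda$ between $\xi\delta^2/(TN)$ and $c_2T^3\delta^2$.
2. Choose integers $j_P\ge0$ for the torn portals, with $\sum_Pj_P\le c_2N$.
3. From the top down, choose $\Pi_P\in\operatorname{Net}_P(\Pi_{\pi(P)},2^{j_P}\lambda/k,\lambda/k)$ for each torn portal.

Here $c_2$ is a large constant. The last step makes sense because a portal containing a torn cell is torn. Each torn cell receives the isometry of its server.

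There are at most $N$ torn portals. By Lemma 1(c), steps 2 and 3 offer $2^{O(N)}=T^{O(1/\varepsilon)}$ choices, which gives the stated list size.

*A code for $f$.* For every member $Y$ of a hierarchy, fix $g_Y^*\in\mathcal G$ with $H_Y(f,g_Y^*)\lesssim H_Y(f)$, independently of the cut. Put

$$A_P=H_P(g_P^*,g^*_{\pi(P)}),\qquad Z=\sum_{P\text{ torn}}kA_P/a_P.$$

By (7), $A_P\lesssim H_P(f,g^*_{\pi(P)})$. Lemmas 2 and 1(d) then give $A_P\lesssim T^2\delta^2$. We may therefore take $\lambda$ to be the least power of two with $\lambda N\ge\max(Z,\xi\delta^2/T)$. Set $\Pi_C=g_C^*$.

We choose the other isometries so that $H_P(g_P^*,\Pi_P)\le\lambda/k$. Assuming this for the parent, (7) and Lemma 2 give

$$H_P(g_P^*,\Pi_{\pi(P)})\lesssim A_P+a_P^2\lambda/k.$$

The second term is absent when the parent is $C$. The net thus contains a suitable $\Pi_P$ for some $j_P$ with

$$2^{j_P}\lesssim a_P^2\Big(1+\frac{kA_P}{a_P\lambda}\Big),\qquad\text{and hence}\qquad j_P\lesssim a_P+\frac{kA_P}{a_P\lambda}.$$

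These integers sum to $O(N+Z/\lambda)=O(N)$, so the code is in the list.

*Its cost.* By (7), Lemma 2, and the bound $N$ on (13),

$$\sum_{X\text{ torn}}H_X(f,\Pi_X)\lesssim\sum_{X\text{ torn}}H_X(f,g^*_{\text{server of }X})+\lambda N,\qquad\lambda N\lesssim Z+\frac{\xi\delta^2}T. \tag{14}$$

Fix a member $Y$ of a hierarchy. For any disjoint cells $X$ in $Y$, Lemma 2 gives

$$\sum_X\frac{r_X}{\theta(X|Y)}H_X(f,g_Y^*)\lesssim r_YH_Y(f).$$

Apply this to the cells served by $Y$, one side at a time, and to the children of $Y$. By part (a), the expected contribution of the served cells to the sum in (14) is $O(k\tau_Y(r_Y/R)H_Y(f))$. The expected contribution of the children to $Z$ obeys the same bound.

For $Y=C$, these bounds sum to $O(\varepsilon H_C(f))$ by (12). For a portal, $k\tau_Yr_Y/R\lesssim(r_Y/R)^{1/2}$. This proves (b). □

**Proof of Theorem 1(i).** By induction, the counts of $\mu_v$ are exact for the points below $v$, and its matrices dominate their true moments. The same holds for $\nu_v$ and the inliers.

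Pairs belonging to cells of side less than $r_0$ cost at most $T^2r_0^2=\varepsilon^2\delta^2$. By (6) and the choice of the root, every other pair of distinct points belongs to a cell that is torn or has a home.

*Cells with a home.* By (5) and (6), the first three sums in (9) cover all these pairs, except pairs of outliers whose home is active.

*Torn cells.* By (6) and (7), the pairs belonging to a torn cell $X$ cost $O(H_X(f,\Pi_X))$. For an owner $C$, apply (7) to the map that equals $f$ on $X\cap C$ and $g_C$ elsewhere. Since $X\subseteq C^+$ and $r_X\asymp R_C$, we obtain

$$\sum_{i\in X\cap C}h_X(i;f,\Pi_X)\lesssim\psi_C+H_X(g_C,\Pi_X).$$

The owners partition $X$. Hence the last sum in (9) covers these pairs if $c_1$ is large enough.

*Pairs of outliers.* For each outlier $i$, choose an active box $C=C(i)$ containing it with $\Delta_C(f_i)>3$. A *host* for $i$ is an inlier $j\in C$ whose assignment lies in an inner cube of $C$. It has $\Delta_C(f_j)\le2$, so

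$$|f(p_i)-f(p_j)|\ge\varepsilon^{-2}R_C-|p_i-p_j|\ge2|p_i-p_j|.$$

We give each outlier $w=1/(4\varepsilon)$ hosts of its own, processing the boxes $C(i)$ from the bottom up. By (8), a box $C$ contains at most $2\varepsilon m_C$ outliers and at least $m_C/2$ hosts. When $C$ is processed, only its own outliers have used points of $C$, and they need at most $m_C/2$ in total. The allocation therefore succeeds.

For each outlier $z_i=f_i$, let $z_i'$ be the assignment of one of its hosts, chosen uniformly and independently. The host sets are disjoint, so the two sums on the right of Lemma 3 have expectations at most $U(f)/w$ and $U(f)/w^2$. Thus all pairs of outliers together cost $O(\varepsilon)U(f)$.

Altogether, $U(f)\le\Phi+\varepsilon^2\delta^2+O(\varepsilon)U(f)$, which proves (i). □

**Proof of Theorem 1(ii).** We extend $f$ to a configuration in any given tree.

*Step 1: Isometries.* At a high box, take $g_C$ from the first assertion of Lemma 1(b) for $C^+$. Every error satisfies $|e(f_i,f_j)|\le\delta<R_C$, so (10) gives

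$$R_C^{-2}\sum_{i,j\in C^+}E(f_i,(g_C)_j)^2\lesssim H_{C^+}(f). \tag{15}$$

At a low box, let $g^*\in\mathcal G$ satisfy $H_{C^+}(f,g^*)\lesssim H_{C^+}(f)$. After choosing $g_C$, we take $\gamma_C$ to be the least allowed value that is at least $H_{C^+}(f,g_C)$.

At an entry box, take $g_C=g^*$. A value $\gamma_C$ exists by Lemma 1(d).

At any other low box, $C^+\subseteq C'^+$ and $R_C\asymp R_{C'}$, so $H_{C^+}(f,g_{C'})\lesssim\gamma_{C'}$. By (7), both $H_{C^+}(f)$ and $H_{C^+}(g^*,g_{C'})$ are $O(\gamma_{C'})$. The prescribed net therefore contains a $g_C$ with $H_{C^+}(g^*,g_C)\le\varepsilon\gamma_{C'}$, and again $\gamma_C$ exists.

In both cases,

$$H_{C^+}(f,g_C)\le\gamma_C\lesssim H_{C^+}(f)+\beta_C, \tag{16}$$

where $\beta_C=r_0^2$ at entry boxes and $\beta_C=\varepsilon\gamma_{C'}$ elsewhere. There are at most $T$ entry boxes, and each box has at most two children. Summing (16) and using Lemma 1(d) yields

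$$\sum_{C\text{ low}}\gamma_C\lesssim\delta^2,\qquad\sum_{C\text{ low}}\beta_C\lesssim\varepsilon\delta^2. \tag{17}$$

*Step 2: Active boxes.* A *stray* of a low box $C$ is a point $i\in C$ with $\Delta_C(f_i)>1$. Let $\sigma_C$ be the number of strays. By (10), $\sigma_Cm_CR_C^2\lesssim\varepsilon^2\gamma_C$. Say that a low box $D$ *passes* if both of the following hold.

1. The sum of $\sigma_C/m_C$ over the low boxes $C\supseteq D$ is at most $\varepsilon$.
2. At most $\varepsilon m_D$ points of $D$ are strays of some low box $C\supseteq D$.

Declare a low box active if it and all its low ancestors pass.

Let $D$ be active. For each point of $D$, apply the first test to the lowest active box containing that point, and sum over the points. This gives $\sum_{C\subseteq D\text{ active}}\sigma_C\le\varepsilon m_D$. Together with the second test, it shows that at least $(1-2\varepsilon)m_D$ points of $D$ are strays of no active box. These points are inliers in inner cubes, so (8) holds.

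A maximal inactive box $D$ fails one of the tests. Let $\sigma_C(D)$ be the number of strays of $C$ that lie in $D$. Either failure implies

$$\varepsilon m_D^2R_D^2\le\sum_{C\supseteq D\text{ low}}\big(\sigma_Cm_D+\sigma_C(D)m_C\big)R_C^2.$$

The maximal inactive boxes are disjoint, so the right-hand sides sum to at most $2\sum_C\sigma_Cm_CR_C^2\lesssim\varepsilon^2\delta^2$. Since sizes decrease geometrically, $\sum_{C\subseteq D}m_C^2R_C^2\lesssim m_D^2R_D^2$. The third sum in (9) is therefore $O(\varepsilon\delta^2)$.

*Step 3: Summaries.* The assignments $f_i$ in a high box $C$ have diameter $O(R_C)$, and the inliers of an active box lie in its window cubes. Thus no summary needs more than $K$ cubes.

At a node of height $h\ge1$, use (4) to replace each true moment matrix $M$ by a matrix between $(1+h\xi)M$ and $(1+(h+1)\xi)M$. These matrices satisfy the domination constraints and are at most $(1+\varepsilon)M$.

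If each $W_{C,B}$ were equal to $\nu_C(B)$, then (5) would bound the first two sums of (9) by $(1+O(\varepsilon))U(f)$. We next bound the excess.

*Step 4: Coarse moments.* At an active entry box, take $W_{C,B}=\nu_C(B)$. At any other active box, $\nu_C(B)\preceq W_{C'}$, so we can choose

$$\nu_C(B)\preceq W_{C,B}\preceq\nu_C(B)+2\eta W_{C'}.$$

Let $\Xi_C=\sum_B(W_{C,B}-\nu_C(B))$, and let $M_C$ be the moment matrix of the inliers of $C$. Then $\Xi_C\preceq2\varepsilon^7(2M_{C'}+\Xi_{C'})$. Iterating gives

$$\Xi_C\preceq2\sum_{t\ge1}(2\varepsilon^7)^tM_{C^t},$$

where $C^t$ is the $t$th ancestor of $C$ and only low ancestors occur.

An outlier $i$ has a nonzero term $G_C(f_i)$ only if $f_i$ is within $R_C$ of a window cube. By (8), $C$ contains an inlier, and this point is also an inlier of $C^t$. Hence $\|f_i-f_j\|\lesssim\varepsilon^{-2}R_{C^t}$ for every inlier $j\in C^t$.

Using $\omega_C\lesssim(\varepsilon R_C)^{-2}$ and $R_{C^t}\le3^tR_C$, the excess is at most a constant times

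$$\varepsilon^{-2}\sum_{t\ge1}(18\varepsilon^7)^t\sum_{i,j}\ \sum_{D\ni i:\ R_D\gtrsim\varepsilon^2\|f_i-f_j\|}\frac{E(f_i,f_j)^2}{R_D^2}.$$

The innermost sum is $O(\varepsilon^{-4}e(f_i,f_j)^2)$. The excess is therefore $O(\varepsilon)U(f)$.

*Step 5: Torn cells.* At each cut, choose the best code for $f$. Let $X^+$ be the patch of scale $r_X$ consisting of the template points within $4\sqrt d\,r_X$ of $X$. It contains $C^+$ for every owner $C$. By (7) and (15)–(17), the last sum in (9) is at most a constant times

$$\varepsilon\delta^2+\sum_{X\text{ torn}}H_{X^+}(f)+\sum_{X\text{ torn}}H_X(f,\Pi_X).$$

Now take expectations under a fair distribution. For a fixed cell $X$ and any tree, the boxes $C\supseteq X$ with $r_X<\varepsilon R_C$ satisfy

$$\sum_Cr_X/R_C\lesssim\varepsilon,\qquad\sum_C(r_X/R_C)^{1/2}\lesssim\sqrt\varepsilon.$$

By Lemma 4(a), $X$ is torn with probability $O(\varepsilon)$. Lemma 1(d) then bounds the expectation of the first sum by $O(\varepsilon\delta^2)$. A tree has at most $T(h_0+1)$ boxes, so Lemmas 4(b) and 1(d) bound the expectation of the second sum by $O(\sqrt\varepsilon\,\delta^2)$. Adding the bounds of Steps 2–5 proves (ii). □

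**Proof of Theorem 2.** *State spaces.* The variable at a node $v$ holds:

- its summaries, and its isometry if $v$ is a box;
- the image $f(p_i)$, if $v$ is leaf $i$;
- the activity, $g_C$, $\gamma_C$, and coarse moments of every low box $C$ at or above $v$;
- the code of every box $C$ such that $v$ lies on the path from $C$ to an owner of a cell torn at $C$.

Adjacent nodes must agree on shared data. The terms $G_C(f_i)$, and the summands of $\psi_C$ for low boxes, are charged at leaf $i$. Every other term is charged at its own box. All constraints and terms then involve only a node and its children.

There are $(TS/\xi)^{O(K)}$ choices for the summaries and for the data of an entry box. Each further low box offers $\eta^{-O(K)}$ choices given its parent, and a path has $O(\log(T/\varepsilon))$ low boxes.

A box $D$ holds only $O(1)$ codes. Indeed, if it holds the code of an ancestor, then that ancestor's cut passes within $3R_D$ of $D$, since an owner of $X$ has size greater than $r_X/3$. Parallel cuts of ancestors of $D$ are at least $R_D/3$ apart, by the middle-third rule.

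By Lemma 4, each variable therefore has polynomially many states, with an exponent polynomial in $1/\varepsilon$. Dynamic programming on the tree minimizes $\Phi$ in polynomial time.

*A small fair distribution.* The faces of a box $C$ lie at multiples of $u_C$, its sides are less than $200Tu_C$, and it contains a template point. Hence only polynomially many boxes can occur.

Let $x(C,t)$ be the probability that $C$ occurs and is cut at $t$ when good positions are chosen independently and uniformly. These numbers can be computed from the top down. For each nonroot box that is cut, $\sum_tx(C,t)$ equals the sum of $x$ over the cuts that create $C$.

While the root has positive total, this conservation law lets us select a tree all of whose cuts have positive $x$. Give the tree the least of these values as its weight, and subtract that weight from each of its cuts. Conservation persists, and at least one more value becomes zero. When the root total reaches zero, all values are zero. The polynomially many selected trees reproduce the probabilities $x$, so they form a fair distribution.

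*Accuracy.* Let $\delta$ be the least guess with $\delta^2\ge U^*$. By Theorem 1, some tree yields a map of cost at most $U^*+O(\sqrt\varepsilon\,\delta^2)$. If $U^*>0$, then $\delta^2\le4U^*$. If $U^*=0$, then $\delta=1/D_0$, and the cost is below $D_0^{-2}$ and hence zero. Running the algorithm with a parameter of order $\varepsilon^2$ gives the stated factor.

*Finite precision.* Round each square root in $\kappa$ to a rational number within a factor of 2. Round each block weight upward within a factor of $1+\varepsilon$, and evaluate the final costs to the same relative accuracy using $e=E/\|z-z'\|$. These changes affect only constants.

Each element of $\mathcal G$ comes from the singular value decomposition of a rational $d\times d$ matrix. Using the Cayley parametrization, it can be replaced in polynomial time by a rational isometry that agrees with it to polynomially many bits. Take enough bits that Lemma 1(b) acquires an additive error of at most $r_0^2\varepsilon^{h_0}$ on every patch used, after dividing its first inequality by $r_X^2$. This error is at most every allowed $\gamma_C$. Its total over the $O(Th_0)$ patches of a tree is $O(\varepsilon\delta^2)$. It is therefore absorbed in the estimates above.

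All remaining computations are rational operations on numbers of polynomial length, or comparisons of algebraic numbers of bounded degree. □
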